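\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ }
\newcommand{\eop}{\hfill$\Box$\par\medskip}
\newcommand{\eqd}{\stackrel{d}{=}}

\begin{document}
\begin{center}
{\Large\bf Kernel Estimation of a Linear Multiplier under Small\\[3pt]
$\alpha$-Stable Noise: A Short Proof from the Exact Law}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{Abstract:} We give a short proof of the theorems of Prakasa Rao (2021)
on the consistency, rate of convergence and limit distribution of the kernel
estimator of the drift in a linear equation with small $\alpha$-stable noise.
One integration by parts shows that the estimator has an explicit stable law
at every noise level, and the three theorems are read off from this law.

\head{Keywords and phrases:} Linear multiplier; Kernel estimator; Small noise;
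Stable L\'evy process; Exact distribution.

\head{AMS Subject classification (2020):} Primary 62M09; Secondary 60G52.

\section{Introduction}

Fix $1<\alpha<2$ and $-1\le\beta\le1$. On a filtered probability space
$(\Omega,{\cal F},\{{\cal F}_t\},P)$ satisfying the usual conditions, consider
a standard $\alpha$-stable L\'evy process $Z$. This means that $Z$ is adapted
and c\`adl\`ag, $Z_0=0$, and for $s<t$
\begin{equation}\label{cf}
E[e^{iv(Z_t-Z_s)}\mid{\cal F}_s]=e^{-(t-s)\psi(v)},\qquad
\psi(v)=|v|^\alpha\Big(1-i\beta\,{\rm sgn}(v)\tan\frac{\pi\alpha}{2}\Big).
\end{equation}
We observe a path of the solution of
\begin{equation}\label{sde}
dX_t=\theta(t)X_t\,dt+\epsilon\,dZ_t,\qquad X_0=x_0,\quad 0\le t\le T,
\end{equation}
and wish to recover the drift and the unknown multiplier $\theta(\cdot)$ as
$\epsilon\to0$.

Kernel estimators for systems with small Wiener noise are treated in Kutoyants
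(1994). Mishra and Prakasa Rao (2011) estimate a linear multiplier under
fractional Brownian noise, and Zhang, Yi and Shu (2019) estimate a trend under
stable noise. The theorems for the model \eqref{sde} are due to Prakasa Rao
(2021). His proof compares the path of $X$ with the noiseless solution by
Gronwall's lemma. It controls the resulting terms by a maximal inequality for
stable integrals (Rosinski and Woyczynski (1985), Long (2010)), and it finds
the limit law from a time-change representation (Kallenberg (1992)). The later
papers on Gaussian and Hermite noise, Prakasa Rao (2024, 2026), also rest on
Gronwall's lemma and a bound for the supremum of the noise.

We compute the law of the estimator instead. Because \eqref{sde} is linear, the
estimator equals a constant plus the integral of a {\it non-random} function
with respect to $Z$ (Lemma 3.1), and \eqref{cf} gives the law of such an
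integral. The comparison of paths, the maximal inequality and the time change
all become unnecessary. Lemma 3.1 is the classical variation of constants in
adjoint form, and the stability of such integrals is standard (Samorodnitsky
and Taqqu (1994), Chapter 3). Our contribution is the observation that these
two facts and Taylor's formula suffice.

The main results, Theorems 4.1--4.3, keep their original numbers and are proved
in Section 5. Section 6 treats the second estimator of Prakasa Rao (2021). A few
points in the original statements need correction, and the remarks explain
them.

The letter $C$ and the symbol $O(\cdot)$ involve constants depending only on
$\alpha,\beta,T,x_0$, the kernel and the parameters of the function class. They
do not depend on $\epsilon$, the bandwidth, $t$ or the particular $\theta$.

\section{L\'evy processes}

Let $U_1,U_2$ be independent copies of $Z_1$. They have the law
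$S_\alpha(1,\beta,0)$, which is integrable and centered because $\alpha>1$.
Write $\|f\|$ for the norm of $L^\alpha({\mathbb R})$, extending functions on
$[0,T]$ by zero, and put
\[
S(f)=\|f_+\|\,U_1-\|f_-\|\,U_2,
\]
where $f_\pm=\max(\pm f,0)$. Since $|(f+g)_\pm-f_\pm|\le|g|$, the triangle
inequality gives
\begin{equation}\label{lip}
|S(f+g)-S(f)|\le\|g\|\,(|U_1|+|U_2|).
\end{equation}

\head{Lemma 2.1:} {\it If $f$ is a bounded Borel function on $[0,T]$, then
$\int_0^Tf\,dZ\eqd S(f)$.}

\head{Proof:} For a step function $f$, \eqref{cf} gives
\[
E\exp\Big(iv\int_0^Tf\,dZ\Big)=\exp\Big(-\int_0^T\psi(vf(s))\,ds\Big).
\]
By dominated convergence for ordinary and stochastic integrals, this identity is
preserved under bounded pointwise limits. So it holds for all bounded Borel $f$.
As $\psi(vf)=f_+^\alpha\psi(v)+f_-^\alpha\psi(-v)$, its right side is
$Ee^{ivS(f)}$. \eop

\section{Preliminaries}

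Our standing assumption is

\head{$(A_1)$} $\theta$ is a Borel function with $|\theta|\le L$ on $[0,T]$.

\medskip\noindent
The noiseless solution and its drift are
\[
x_t=x_0\exp\Big(\int_0^t\theta(s)\,ds\Big),\qquad J(t)=\theta(t)x_t .
\]

\head{Lemma 3.1:} {\it Let $K$ be a bounded Borel function on $[0,T]$, and put
\[
g(s)=\int_s^TK(r)\theta(r)\exp\Big(\int_s^r\theta(w)\,dw\Big)dr .
\]
Then $|g|\le Le^{LT}\int_0^T|K|\,ds$ and, almost surely,}
\begin{equation}\label{key}
\int_0^TK\,dX=\int_0^TKJ\,ds+\epsilon\int_0^T(K+g)\,dZ .
\end{equation}

\head{Proof:} The bound follows from $(A_1)$. The function $g$ is absolutely
continuous, with $g'=-(K+g)\theta$ a.e., $g(T)=0$ and
$g(0)x_0=\int_0^TKJ\,ds$. By the product rule and \eqref{sde},
\[
K\,dX+d(gX)=(K+g)(dX-\theta X\,ds)=\epsilon(K+g)\,dZ .
\]
Integrate from $0$ to $T$. \eop

For the bias we use Taylor's formula in the following form. If $n\ge0$,
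$0<\gamma\le1$ and $|f^{(n)}(s)-f^{(n)}(t)|\le M|s-t|^\gamma$ on $[0,T]$, then
\begin{equation}\label{taylor}
\Big|f(s)-\sum_{j=0}^n\frac{f^{(j)}(t)}{j!}(s-t)^j\Big|\le M|s-t|^{n+\gamma}.
\end{equation}

\head{Lemma 3.2:} {\it Assume $(A_1)$, and let $\theta^{(n)}$ be Lipschitz with
constant $L'$. Then the supremum norm and the Lipschitz constant of $J^{(n)}$
are bounded in terms of $n,L,L',T,x_0$ only.}

\head{Proof:} By \eqref{taylor}, the $n$-th Taylor polynomial of $\theta$ at any
$t$ is bounded on $[0,T]$ by $L+L'T^{n+1}$. Differentiation is a bounded
operator on the finite-dimensional space of polynomials of degree at most $n$
on $[0,T]$. Hence $|\theta^{(j)}(t)|\le C$ for $j\le n$, and
$x,\theta,\dots,\theta^{(n)}$ are all bounded and Lipschitz with constant $C$.
Since $x'=\theta x$, the function $J^{(n)}$ is a fixed polynomial in these
functions. \eop

\section{Estimation of the Drift function}

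Fix $L,L'>0$. For $n\ge0$, the class $\Theta_n(L)$ consists of the $n$ times
differentiable $\theta$ on $[0,T]$ that satisfy $(A_1)$ and for which
$\theta^{(n)}$ is Lipschitz with constant $L'$. Given $A<0<B$ and an integer
$k\ge0$, the conditions on the kernel $G$ are

\head{$(A_2)$} $G$ is bounded and Borel, vanishes outside $[A,B]$, and
$\int G(u)\,du=1$;

\head{$(A_3)$} $\int u^jG(u)\,du=0$ for $1\le j\le k$.

\medskip\noindent
With a bandwidth $h=\varphi_\epsilon\in(0,1]$, the estimator of $J(t)$ is
\[
\widehat J(t)=\frac1h\int_0^TG\Big(\frac{s-t}{h}\Big)\,dX_s .
\]
Prakasa Rao (2021) writes it as $\widehat\theta_tX_t$. Put $I_h=[-Ah,\,T-Bh]$.
Any fixed $[c,d]\subset(0,T)$ lies in $I_h$ once $h$ is small.

\head{Theorem 4.1:} {\it Assume $(A_2)$. Let $h\to0$ and
$\epsilon h^{1/\alpha-1}\to0$; the latter holds whenever $\epsilon/h\to0$. Then}
\[
\lim_{\epsilon\to0}\ \sup_{\theta\in\Theta_0(L)}\ \sup_{t\in I_h}
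E_\theta|\widehat J(t)-J(t)|=0 .
\]

\head{Theorem 4.2:} {\it Assume $(A_2)$ and $(A_3)$, and take
$h=\epsilon^{1/(k+2-1/\alpha)}$. Then}
\[
\limsup_{\epsilon\to0}\ \epsilon^{-\frac{k+1}{k+2-1/\alpha}}
\sup_{\theta\in\Theta_{k+1}(L)}\ \sup_{t\in I_h}
E_\theta|\widehat J(t)-J(t)|<\infty .
\]

\head{Theorem 4.3:} {\it With $G$ and $h$ as in Theorem 4.2, fix
$\theta\in\Theta_{k+1}(L)$ and $0<t<T$. As $\epsilon\to0$, the normalized error
$h^{-(k+1)}(\widehat J(t)-J(t))$ converges in distribution to
\[
m(t)+\Big(\int_A^BG_+^\alpha\,du\Big)^{1/\alpha}U_1
-\Big(\int_A^BG_-^\alpha\,du\Big)^{1/\alpha}U_2,
\]
that is, to $m(t)+S(G)$, where}
\[
m(t)=\frac{J^{(k+1)}(t)}{(k+1)!}\int_A^Bu^{k+1}G(u)\,du .
\]

\section{Proofs of Theorems}

Let $t\in I_h$ and $K(s)=h^{-1}G((s-t)/h)$. Then $K$ vanishes outside $[0,T]$,
and a change of variables gives $\int|K|=\int|G|$ and
$S(K)=h^{1/\alpha-1}S(G)$. Lemmas 3.1 and 2.1 yield the exact law of the error:
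\begin{equation}\label{exact}
\widehat J(t)-J(t)\eqd b+\epsilon S(K+g),\qquad b=\int_0^TKJ\,ds-J(t).
\end{equation}
Here $|g|\le C$ on $[0,T]$. So, by \eqref{lip}, the difference $R=S(K+g)-S(K)$
satisfies $E|R|\le C$, and
\begin{equation}\label{main}
\widehat J(t)-J(t)\eqd b+\epsilon h^{1/\alpha-1}S(G)+\epsilon R .
\end{equation}
Only the number $b$ remains to be evaluated. For $f$ as in \eqref{taylor} with
$M\le C$, integration against $K$ gives
\begin{equation}\label{bias}
\int_0^TKf\,ds-f(t)=\sum_{j=1}^n\frac{h^jf^{(j)}(t)}{j!}\int u^jG(u)\,du
+O(h^{n+\gamma}).
\end{equation}
By Lemma 3.2, this applies to $f=J$ with $\gamma=1$ whenever
$\theta\in\Theta_n(L)$.

\head{Proof of Theorem 4.1:} Taking $n=0$ in \eqref{bias} gives $b=O(h)$. By
\eqref{main}, the risk is at most $C(h+\epsilon h^{1/\alpha-1}+\epsilon)$, which
tends to zero. \eop

\head{Proof of Theorems 4.2 and 4.3:} Taking $n=k+1$ in \eqref{bias} and using
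$(A_3)$ gives $b=m(t)h^{k+1}+O(h^{k+2})$. The bandwidth satisfies
$\epsilon h^{1/\alpha-1}=h^{k+1}$, so \eqref{main} becomes
\[
h^{-(k+1)}\big(\widehat J(t)-J(t)\big)\eqd m(t)+S(G)+O(h)+h^{1-1/\alpha}R .
\]
Lemma 3.2 gives $|m(t)|\le C$. The right side is therefore bounded in $L^1(P)$,
uniformly in $\theta$ and $t$, which is Theorem 4.2. Its last two terms tend to
zero in $L^1(P)$, which is Theorem 4.3. \eop

\head{Remarks:} (i) The arXiv version of Prakasa Rao (2021) prints the limit in
Theorem 4.3 with $\int_0^TG_\pm^\alpha$ and $J^{(k+1)}(x_t)$. As the proof
shows, these should read $\int_A^BG_\pm^\alpha$ and $J^{(k+1)}(t)$.

(ii) That paper describes $\Theta_0(L)$ both as a class of uniformly bounded
functions and as the case $n=0$ of $\Theta_n(L)$. Its proof uses the Lipschitz
condition, so we have adopted the second description, with $L'$ common to the
class. Without some common modulus of continuity, Theorems 4.1 and 4.2 are false
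for $x_0\ne0$. To see this, fix $\epsilon$ and take smooth functions
$0\le\theta\le L$ with $\theta(t)=L$ and supports shrinking to $\{t\}$. Then
$b\to-Lx_0$, while the risk is at least $|b|$ by \eqref{exact}. On the other
hand, \eqref{main} needs only $(A_1)$ and $(A_2)$. Thus Theorem 4.1 holds on
every bounded equicontinuous class, since $b\to0$ uniformly on such a class.

\section{Estimation of the Multiplier $\theta(\cdot)$}

The second estimator of Prakasa Rao (2021) divides $dX$ by $X$ when $X$ has
stayed away from zero, a device going back to Kutoyants (1994). Its integrand is
random, so we need a moment bound. The following weak form of the inequality in
Long (2010) is enough. We prove it by expressing the absolute moment through the
characteristic function, as in von Bahr and Esseen (1965).

\head{Lemma 6.1:} {\it If $H$ is bounded and predictable, and
$\sigma=(E\int_0^T|H_s|^\alpha ds)^{1/\alpha}$, then
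$E|\int_0^TH\,dZ|\le C\sigma$.}

\head{Proof:} Put $N_s=\int_0^sH\,dZ$. First let $H$ be simple, equal to an
${\cal F}_{t_{j-1}}$-measurable $H_j$ on $(t_{j-1},t_j]$. Conditioning on
${\cal F}_{t_{j-1}}$ and using $|e^{-w}-1|\le|w|$ for ${\rm Re}\,w\ge0$, we get
\[
\big|Ee^{ivN_{t_j}}-Ee^{ivN_{t_{j-1}}}\big|\le(t_j-t_{j-1})\,E|\psi(vH_j)| .
\]
Summation gives $|1-Ee^{ivN_T}|\le C|\sigma v|^\alpha$. This inequality is
preserved under bounded pointwise limits, so it holds for all bounded
predictable $H$. Finally, since $\alpha>1$,
\[
E|N_T|=\frac2\pi\int_0^\infty\frac{1-E\cos vN_T}{v^2}\,dv
\le C\int_0^\infty\frac{\min\{1,(\sigma v)^\alpha\}}{v^2}\,dv\le C\sigma .
\]
\eop

Assume $x_0>0$, $(A_2)$ and $(A_3)$. Let $0<\gamma\le1$, $k\ge1$ and
$\rho=k+\gamma$. Write $\Theta_{k,\gamma}(L)$ for the class of $k$ times
differentiable $\theta$ satisfying $(A_1)$ and
$|\theta^{(k)}(s)-\theta^{(k)}(t)|\le L'|s-t|^\gamma$. With $X_{0-}=x_0$, put
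\[
D_s=\Big\{\inf_{0\le r\le s}X_{r-}\ge\tfrac12x_0e^{-Ls}\Big\},
\]
and let $H_s=1/X_{s-}$ on $D_s$ and $H_s=0$ otherwise. The left limits make $H$
predictable, and $0\le H\le2e^{LT}/x_0$. The estimator uses the reflected kernel
$K(s)=h^{-1}G((t-s)/h)$ and is given by
\[
\widetilde\theta(t)=I(D_T)\int_0^TK\,dY,\qquad
dY_s=H_s\,dX_s=\theta(s)I(D_s)\,ds+\epsilon H_s\,dZ_s ,
\]
where $I(\cdot)$ denotes an indicator.

Let $F$ be the event that $X_s\ge x_s/2$ for all $s\le T$. Since
$x_r\ge x_0e^{-Ls}$ for $r\le s$, every $D_s$ contains $F$. Hence
\[
\Big|\widetilde\theta(t)-\int_0^TK\theta\,ds\Big|
\le C\,I(F^c)+\epsilon\Big|\int_0^TKH\,dZ\Big| .
\]
The product rule gives $X_s/x_s-1=\epsilon\int_0^sx_r^{-1}dZ_r$. This process
has independent increments, centered by Lemma 2.1, so it is a martingale. By
Doob's inequality and Lemma 2.1,
\[
P(F^c)\le2\epsilon\,E\Big|\int_0^Tx_r^{-1}dZ_r\Big|\le C\epsilon .
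\]
Lemma 6.1, applied to $KH$, now shows that for every $t\in[0,T]$
\begin{equation}\label{second}
E_\theta\Big|\widetilde\theta(t)-\int_0^TK\theta\,ds\Big|
\le C\epsilon+C\epsilon\|K\|\le C\epsilon h^{1/\alpha-1}.
\end{equation}
For $t\in[c,d]\subset(0,T)$ and small $h$, formula \eqref{bias} with $f=\theta$,
$n=k$ and the kernel $G(-u)$ gives $\int_0^TK\theta\,ds=\theta(t)+O(h^\rho)$.
This proves the following theorem.

\head{Theorem 6.1:} {\it Assume $x_0>0$, $(A_2)$ and $(A_3)$, and let
$0<c\le d<T$. For all sufficiently small $h$,
\[
\sup_{\theta\in\Theta_{k,\gamma}(L)}\ \sup_{c\le t\le d}
E_\theta|\widetilde\theta(t)-\theta(t)|\le C\,(h^\rho+\epsilon h^{1/\alpha-1}).
\]
In particular, for $h=\epsilon^{\alpha/\rho}$ the left side is
$O(\epsilon^{(\rho+1-\alpha)/\rho})$ as $\epsilon\to0$.}

\head{Remarks:} (i) The last bandwidth and rate are those of Prakasa Rao (2021).
The choice $h=\epsilon^{1/(\rho+1-1/\alpha)}$ balances the two terms and gives
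the faster rate $\epsilon^{\rho/(\rho+1-1/\alpha)}$.

(ii) The condition $x_0>0$ is implicit in the original argument. The original
statement allows $c=0$ and $d=T$, but the endpoints have to be excluded. Indeed,
if $G$ is even and $\theta$ is a nonzero constant, \eqref{second} shows that
$\widetilde\theta(0)$ and $\widetilde\theta(T)$ tend to $\theta/2$.

\head{References:}
\begin{description}
\item Kallenberg, O. (1992) Some time change representations of stable
integrals, via predictable transformations of local martingales,
{\it Stochastic Process. Appl.}, {\bf 40}, 199--223.

\item Kutoyants, Y.A. (1994) {\it Identification of Dynamical Systems with Small
Noise}, Kluwer, Dordrecht.

\item Long, H. (2010) Parameter estimation for a class of stochastic
differential equations driven by small stable noises from discrete observations,
{\it Acta Math. Sci.}, {\bf 30B}, 645--663.

\item Mishra, M.N. and Prakasa Rao, B.L.S. (2011) Nonparametric estimation of
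linear multiplier for fractional diffusion processes, {\it Stoch. Anal. Appl.},
{\bf 29}, 706--712.

\item Prakasa Rao, B.L.S. (2021) Nonparametric estimation of linear multiplier
in stochastic differential equations driven by $\alpha$-stable noise,
{\it J. Indian Statist. Assoc.}, {\bf 59}, 65--81. Our numbering and remarks
refer to the arXiv version of September 2021.

\item Prakasa Rao, B.L.S. (2024) Nonparametric estimation of linear multiplier
in SDEs driven by general Gaussian processes, {\it J. Nonparametr. Stat.},
{\bf 36}, 981--993; arXiv:2209.02144.

\item Prakasa Rao, B.L.S. (2026) Nonparametric estimation of linear multiplier
for processes driven by a Hermite process, arXiv:2602.16223.

\item Rosinski, J. and Woyczynski, W.A. (1985) Moment inequalities for real and
vector $p$-stable stochastic integrals, in {\it Probability in Banach Spaces V},
Lecture Notes in Math. {\bf 1153}, Springer, 369--386.

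\item Samorodnitsky, G. and Taqqu, M.S. (1994) {\it Stable Non-Gaussian Random
Processes: Stochastic Models with Infinite Variance}, Chapman and Hall, New
York.

\item von Bahr, B. and Esseen, C.-G. (1965) Inequalities for the $r$th absolute
moment of a sum of random variables, $1\le r\le2$, {\it Ann. Math. Statist.},
{\bf 36}, 299--303.

\item Zhang, X., Yi, H. and Shu, H. (2019) Nonparametric estimation of the trend
for stochastic differential equations driven by small $\alpha$-stable noises,
{\it Statist. Probab. Lett.}, {\bf 151}, 8--16.
\end{description}
\end{document}
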